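# Minimax Regret for Reinforcement Learning with Prospect-Theoretic and Other Non-Convex Distortion Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning when the return is evaluated through an arbitrary increasing distortion of its tail probabilities. This covers the probability weighting of prospect theory, best-of-$N$ objectives and trimmed means. These objectives are not convex, and their optimal policies may have to randomize. The best known regret bound for the class is $\tilde O(\gamma_\infty\sqrt{S^3AHK})$, where $\gamma_\infty$ is the Lipschitz constant of the distortion, and it was left open whether a factor of $S$ can be removed. We remove this factor and replace $\gamma_\infty$ by the Gini-weighted smoothness $\gamma_g$, which Merlis and Mannor introduced for combinatorial bandits. The resulting bound, $\tilde O(\gamma_g\sqrt{SAHK})$, has no lower-order terms. It applies to the Tversky–Kahneman weights, for which $\gamma_\infty=\infty$. Our algorithm assembles each randomized policy by rehearsing on stored transitions, and playing that policy replaces the transitions it consumed. We also prove a lower bound. For time-inhomogeneous dynamics, the two bounds determine the minimax regret up to logarithmic factors, for every number of episodes and every distortion that is Hölder continuous at zero.

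## 1. Introduction

In episodic reinforcement learning, an agent interacts for $K$ episodes of length $H$ with an unknown Markov decision process (MDP) that has $S$ states and $A$ actions. Its regret is the total amount by which its policies fall short of the best policy. When returns lie in $[0,1]$ and policies are compared by expected return, the minimax regret is $\tilde\Theta(\min\{K,\sqrt{SAHK}\})$ (Domingues et al., 2021; Zhang et al., 2024).

Many decision makers do not rank returns by their expectation. A standard alternative applies an increasing function $g$ to the tail probabilities of the return $Z$:
$$\rho(Z)=\int_0^1 g\big(\Pr\{Z>x\}\big)\,dx. \tag{1}$$
Bastani et al. (2022) gave the first regret bound for this class. With our normalization it reads $\tilde O(\gamma_\infty\sqrt{S^3AHK})$, where $\gamma_\infty$ is the Lipschitz constant of $g$. They identified two extra factors of $\sqrt S$ and left their removal open.

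Subsequent sharp bounds concern the conditional value-at-risk (CVaR) and its relatives. Each of these is a maximum of expected utilities, so it suffices to find a good utility and act greedily for it. General distortions do not have this form. For example, let $g(u)=1-(1-u)^2$, so that $\rho$ is the expected best of two independent returns. A sure return of $3/4$ and a fair coin on $\{0,1\}$ both have value $3/4$, while their even mixture has value $13/16$. The agent must therefore construct a mixture whose whole return distribution is right, and it must do so in each episode, since errors in different episodes do not cancel.

A second difficulty is the Lipschitz constant. It is $N$ for the best of $N$ returns, and it is infinite for the weights fitted by Tversky and Kahneman (1992). In both cases $g$ is steep only near $0$ or $1$, where probabilities are estimated most accurately. Merlis and Mannor (2019) met this phenomenon in combinatorial bandits. They showed that the relevant quantity is the derivative weighted by $\sqrt{u(1-u)}$, and their argument allows a sum of many terms with arbitrarily correlated observations. Objective (1) is such a sum, with one term for each threshold $x$.

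In this paper, we use their principle to solve the problem for general distortions. Our algorithm selects an optimistic target distribution and builds a mixture that meets all of its tail probabilities up to Gini-weighted errors. The mixture is found by an online procedure whose individual policies may be poor, so we run that procedure on stored transitions and play only its output. We obtain a regret of $\tilde O(K\,\omega(\sqrt{SAH/K}))$, where $\omega$ is the modulus of continuity of $g$ on the arcsine scale. For Gini-smooth $g$ this is $\tilde O(\gamma_g\sqrt{SAHK})$.

We also show that this rate is optimal for each individual distortion, up to logarithmic factors, provided that $g(u)=O(u^\alpha)$ for some $\alpha>0$.

## 2. Related Work

For CVaR at level $\tau$ and stationary dynamics, Wang et al. (2023) proved a lower bound of order $\sqrt{SAK/\tau}$ and matched it in the leading term under a density assumption. Chen (2026) removed that assumption. Wang et al. (2024) treated optimized certainty equivalents, and Chen et al. (2024) treated Lipschitz risk measures under function approximation. To our knowledge, the bound of Bastani et al. (2022) has not been brought down to $\sqrt S$ for their full class. Prospect-theoretic objectives were studied in MDPs by Prashanth et al. (2016), and in bandits by Gopalan et al. (2017), whose guarantees degrade with the Hölder exponent of $g$. Tatlı et al. (2025) study distortion bandits in which mixtures of arms are optimal.

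Several of our tools come from earlier work. Augmenting the state with the accumulated reward is due to Bäuerle and Ott (2011), and Bastani et al. (2022) combine it with rounding. A bonus of order $1/n$ that gives only approximate optimism was used by Lee and Oh (2025). The union bound over sample-count profiles is due to Zhang et al. (2024), and summing variances along an episode goes back at least to Azar et al. (2017).

Reaching a target by best responses to an online learner is the approachability method of Blackwell (1956), applied to reinforcement learning by Miryoosefi et al. (2019). Our online learner is Prod (Cesa-Bianchi et al., 2007). Such methods control only an average over episodes, a weakness that Efroni et al. (2020) discuss for constrained MDPs. Feeding an online learner from queues of stored samples appears in Joulani et al. (2013) and Mandel et al. (2016). We use self-replenishing queues to turn the average guarantee into a guarantee for the policies actually played.

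## 3. Preliminaries

Each episode starts at a fixed state $s_1$. Every triple $i=(h,s,a)$ has an unknown joint law $P_i$ for the reward in $[0,1]$ and the next state. The return $Z$, which is the sum of the $H$ rewards, is at most $1$ under every policy. We write $d=SAH$.

Policies may be randomized and history dependent. In particular, a policy may draw one of several policies at the start of an episode. We fix a nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We apply $\rho$ to random variables, to laws, and to policies through their returns. With $\rho^*=\sup_\pi\rho(\pi)$, the regret of playing $\pi^1,\dots,\pi^K$ is
$$R(K)=\sum_{k=1}^K\big(\rho^*-\rho(\pi^k)\big).$$
By (1), if $Z\le Z'+c$ with $c\ge0$, then $\rho(Z)\le\rho(Z')+c$.

**Definition 1.** Let $\theta(u)=\arcsin\sqrt u$. The *Gini modulus* of $g$ is
$$\omega(\varepsilon)=\sup\{g(v)-g(u):\ \theta(v)-\theta(u)\le\varepsilon\}.$$
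We call $g$ *Gini-smooth* if it is absolutely continuous and $\gamma_g=\operatorname{ess\,sup}_u\sqrt{u(1-u)}\,g'(u)$ is finite.

The parameter $\gamma_g$ is that of Merlis and Mannor (2019) in one dimension, although we do not require a bounded derivative. Clearly $\gamma_g\le\gamma_\infty/2$. Since $\theta'(u)=1/(2\sqrt{u(1-u)})$, we have $\omega(\varepsilon)\le2\gamma_g\varepsilon$. Subdividing an interval and using $\omega(\pi/2)=1$ gives
$$\omega(c\varepsilon)\le\lceil c\rceil\,\omega(\varepsilon),\qquad \omega(K^{-1/2})\ge\frac1{3\sqrt K}. \tag{2}$$

| Objective | $g(u)$ | $\gamma_\infty$ | $\gamma_g$ |
|---|---|---|---|
| Tversky–Kahneman, $\frac12\le c<1$ | $u^c/(u^c+(1-u)^c)^{1/c}$ | $\infty$ | $\Theta(1)$ |
| Best of $N$ | $1-(1-u)^N$ | $N$ | $\Theta(\sqrt N)$ |
| Mean of the top $\tau$-fraction | $\min\{1,u/\tau\}$ | $1/\tau$ | $\Theta(\tau^{-1/2})$ |

The next lemma is a scalar form of the sensitivity lemma of Merlis and Mannor. Its proof is in Appendix A.

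**Lemma 2.** Let $p,q\in[0,1]$ and $a\ge0$.

(a) If $p-q\le a\sqrt{p(1-p)}+a^2$, then $\theta(p)-\theta(q)\le3a$.

(b) If $\theta(p)-\theta(q)\le a$, then $p-q\le2a\sqrt{p(1-p)}+a^2$.

We write $\mu f$ for the mean of $f$ under a law $\mu$, and $C$ for absolute constants. We use two standard concentration bounds.

**(C1)** Let $\hat P$ be the empirical law of $n$ independent samples from $P$, and let $f$ take values in an interval of length at most $1/\lambda$. For either choice of sign, with probability at least $1-e^{-z}$,
$$\pm(\hat P-P)f\le\lambda\operatorname{Var}_P(f)+\frac z{\lambda n}.$$

**(C2)** Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. Each of the following holds for all partial sums with probability at least $1-e^{-z}$:
$$\sum X_t\le2\sum m_t+z,\qquad \sum m_t\le2\sum X_t+2z.$$

The first follows from $e^y\le1+y+y^2$ for $y\le1$. The second is Ville's inequality for the supermartingales $\exp\sum(X_t-2m_t)$ and $\exp\sum(m_t/2-X_t)$.

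## 4. Algorithm

Given $K\ge2$ and $\delta\in(0,1)$, set
$$M=HK,\qquad J=\lceil\log_2K\rceil,\qquad L=\lceil\ln(5(dK)^3/\delta)\rceil,\qquad \varepsilon=\sqrt{dL^5/K}.$$
Note that $J$, $\ln d$ and $\ln(M+2)$ are all at most $L$.

**Rounding.** Rewards are rounded down to the grid $\mathcal X=\{0,1/M,\dots,1\}$. The augmented state is $y=(s,b)$, where $b$ is the sum of the rounded rewards so far, capped at $1$. The initial state is $y_1=(s_1,0)$. The final value of $b$ is the *rounded return*, and it lies in $[Z-1/K,Z]$. For a function $f$ of the next augmented state, $P_if$ denotes its mean given the triple $i$ and the current value of $b$.

**Planner.** A *profile* is a vector $(n_i)$ with entries in $\{0,1,2,4,\dots,2^J\}$. Let $\hat P_i$ be the empirical law of the first $n_i$ outcomes observed at $i$. For a utility $\varphi:\mathcal X\to[-1,1]$, put $V^\varphi_{H+1}(s,b)=\varphi(b)$ and
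$$Q^\varphi_h(y,a)=\min\Big\{1,\ \hat P_iV^\varphi_{h+1}+\frac{5L}{n_i}\Big\},\qquad V^\varphi_h(y)=\max_aQ^\varphi_h(y,a). \tag{3}$$
Here $i=(h,s,a)$, and $Q^\varphi_h(y,a)=1$ if $n_i=0$. All ties are broken by fixed rules.

**Targets.** A *target* is a law $\nu$ on $\mathcal X$. For $x\in\mathcal X$, let $p_x=\nu((x,1])$ and $\sigma_x=\sqrt{p_x(1-p_x)}$. Define the Gini-normalized tests
$$\varphi_x(z)=a_x\big(\mathbb 1\{z>x\}-p_x\big),\qquad a_x=\frac{\varepsilon}{4(\sigma_x+\varepsilon)}. \tag{4}$$
They are nondecreasing and satisfy $|\varphi_x|\le1/4$, $\nu\varphi_x=0$ and $\nu\varphi_x^2\le\varepsilon^2/16$. We call $\nu$ *plausible* if $V_1^\varphi(y_1)\ge-\varepsilon^2$ for every convex combination $\varphi$ of its tests. The point mass at $0$ is always plausible.

**Rehearsal.** Each triple $i$ has a first-in-first-out queue of observed outcomes and a counter $D_i$. To rehearse a policy, we simulate it from $y_1$. On each arrival at a triple $i$, we increment $D_i$ and proceed as follows.

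- If the new value is at most $5L$ or is a power of two, the rehearsal is *interrupted*.
- Otherwise, we consume the first outcome in queue $i$ and use it as the simulated transition.

If a required queue is empty, the algorithm *fails* and plays a fixed policy from then on.

**Algorithm 1 (Rehearse and Play).** Start with empty queues, zero counters and $t=0$. Repeat the following *block* until $K$ real episodes have been played.

1. Let $n_i$ be the largest power of two not exceeding the number of outcomes consumed at $i$, or $0$ if there are none. Keep this profile throughout the block.
2. Choose a plausible target $\nu$ such that $\rho(\nu)$ is within $1/K$ of the supremum over plausible targets. Set $w_x=1$ for all $x\in\mathcal X$.
3. Repeat until a rehearsal is interrupted or $t=K$:
   - Increment $t$. Let $\psi_t=\sum_xw_x\varphi_x/\sum_xw_x$, and let $\pi_t$ be greedy for $Q^{\psi_t}$.
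   - Rehearse $\pi_t$. If it finishes with rounded return $z_t$, multiply each $w_x$ by $1-\varphi_x(z_t)$.
4. Let $\tau$ be the number of policies rehearsed in this block, including an interrupted one. Play their uniform mixture for $16\tau$ real episodes, and append all observed outcomes to the queues.

Rehearsals use no interaction with the environment and incur no regret.

**Theorem 3.** For every distortion $g$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R(K)\le C\,K\,\omega\Big(\sqrt{SAH\,L^5/K}\Big).$$

Since $\omega(\varepsilon)\le2\gamma_g\varepsilon$, we obtain the following.

**Corollary 4.** If $g$ is Gini-smooth, then $R(K)\le C\gamma_g\sqrt{SAHK\,L^5}$ with probability at least $1-\delta$.

This improves the bound of Bastani et al. (2022) by a factor of order $S\gamma_\infty/\gamma_g$, up to logarithms, and so removes both of their extra factors of $\sqrt S$. For the best of $N$ returns, the regret is $\tilde O(\sqrt{NSAHK})$. Theorem 3 also covers distortions that are not Gini-smooth. For $g(u)=u^c$ with $c<1/2$, it gives $\tilde O((SAH)^cK^{1-c})$.

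The algorithm controls all thresholds together, so it also handles any number of chance constraints. Given $c:[0,1]\to[0,1]$, call a policy *feasible* if $\Pr\{Z>x\}\ge c(x)$ for all $x$.

**Corollary 5.** Suppose that a feasible policy exists, and let $\rho^*$ be the supremum of $\rho$ over feasible policies. Restrict step 2 to targets with $\nu((x-1/K,1])\ge c(x)$ for all $x$, using the point mass at $0$ if no such target is plausible. With probability at least $1-\delta$, the sum $\sum_k(\rho^*-\rho(\pi^k))_+$ obeys the bound of Theorem 3, and
$$\sum_{k=1}^K\sup_x\Big(c(x)-\Pr{}_{\pi^k}\{Z>x-1/K\}\Big)_+\le C\sqrt{SAHK\,L^5}.$$

These guarantees are statistical. Step 2 is a non-convex optimization problem for which we give no polynomial-time method. All other steps take polynomial time.

## 5. Proving the Regret Upper Bounds

We first separate the rehearsals from the real episodes. Give each triple $i$ an independent tape of i.i.d. outcomes from $P_i$, and let the $j$-th real visit to $i$ reveal the $j$-th entry.

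The *ideal rehearsal* runs steps 1–3 until $t=K$, reading entries directly from the tapes instead of the queues. Interruptions depend only on the counters $D_i$, so this process makes no reference to the real episodes. Until the algorithm stops or fails, its rehearsals coincide with the ideal ones. From now on, blocks and policies $\pi_t$ refer to the ideal rehearsal.

For the analysis, we complete each interrupted rehearsal using independent extra samples, which affect neither counters nor data. Given the earlier completed rehearsals, the $t$-th is then distributed exactly as an episode of $\pi_t$ in the true MDP. Let $z_t$ be its rounded return and $\mu_t$ the conditional law of $z_t$.

Each triple causes at most $5L+J+1\le7L$ interruptions, so there are at most $8dL$ blocks. Moreover, for $D\ge2$,
$$\text{the block containing the $D$-th arrival at $i$ starts with } D_i\ge D/2. \tag{5}$$
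Indeed, the arrival numbered by the largest power of two below $D$ ended an earlier block.

The first lemma shows that real play supplies all the samples that rehearsals need (see Appendix B).

**Lemma 6.** With probability at least $1-2de^{-L}$, the algorithm does not fail.

The next lemma provides optimism (see Appendix C).

**Lemma 7.** Fix a policy, and let $\nu^*$ be the law of its rounded return. With probability at least $1-d(M+1)^2(J+1)e^{-L}$, the target $\nu^*$ is plausible for every profile.

We then bound how much the planner overestimates. The utilities $\psi_t$ depend on the data, so the proof in Appendix D chains over all monotone utilities.

**Lemma 8.** With probability at least $1-(d+2)e^{-L}$, there are numbers $e_t\ge0$ with $\sum_{t\le K}e_t\le CdL^5$ such that, for all $t$,
$$V_1^{\psi_t}(y_1)-\mu_t\psi_t\le\tfrac16\,\mu_t\psi_t^2+e_t. \tag{6}$$

The second-moment term in (6) need not be small. However, the curvature of the multiplicative update in step 3 cancels it. What remains is an error of the form required by Lemma 2 (see Appendix E).

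**Lemma 9.** With probability at least $1-K(M+2)e^{-L}$, the following holds for every block. Suppose that the block has $\tau$ rehearsals and that (6) holds in it with $e_t\ge0$. Summing over the block, put
$$\bar\mu=\frac1\tau\sum_t\mu_t,\qquad q_x=\bar\mu((x,1]),\qquad r=1+\frac{4L+\sum_te_t}{\tau\varepsilon^2}.$$
Then $p_x-q_x\le8r\varepsilon(\sigma_x+\varepsilon)$ for all $x\in\mathcal X$.

**Proof of Theorem 3.** Apply Lemma 7 to a policy whose value is at least $\rho^*-1/K$. The failure probabilities of the four lemmas sum to at most $5(dK)^3e^{-L}\le\delta$. Assume that all four conclusions hold.

Fix a block. Rounding costs at most $1/K$, as does step 2, so its target satisfies $\rho(\nu)\ge\rho^*-3/K$. Lemma 9 and Lemma 2(a), with $a=8r\varepsilon$, give
$$\theta(p_x)-\theta(q_x)\le24r\varepsilon\qquad\text{for all }x\in\mathcal X. \tag{7}$$
By (2),
$$\rho(\nu)-\rho(\bar\mu)=\frac1M\sum_{x\in\mathcal X\setminus\{1\}}\big(g(p_x)-g(q_x)\big)\le25\,r\,\omega(\varepsilon).$$

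The rounded return of the mixture played in step 4 has law $\bar\mu$, and its true return is no smaller. The block therefore contributes at most $16\tau(3/K+25r\omega(\varepsilon))$ to the regret. Summing over blocks, we have $\sum\tau=K$ and
$$\sum\tau r\le K+\frac{32dL^2+CdL^5}{\varepsilon^2}\le C'K. \tag{8}$$
Hence $R(K)\le48+400C'K\omega(\varepsilon)$, and (2) absorbs the additive constant. ∎

**Proof of Corollary 5.** Apply Lemma 7 to a feasible policy whose value is at least $\rho^*-1/K$. The law of its rounded return is an allowed target, so the proof above bounds the sum of positive gaps. Since $\sin^2$ is increasing and $1$-Lipschitz on $[0,\pi/2]$, inequality (7) gives $p_x-q_x\le24r\varepsilon$. This bounds the violation in each real episode of the block, and (8) bounds the total. ∎

The same proof applies to a fixed nonnegative combination of objectives $\rho(v(Z))$, each with its own distortion and its own nondecreasing utility $v:[0,1]\to[0,1]$. The weights $1/M$ become increments of $v$. If $v$ is $\frac12$-Hölder, rounding costs $O(K^{-1/2})$ per episode. Up to an additive constant, cumulative prospect theory combines two such objectives, one for gains and one for losses. With the exponents of Tversky and Kahneman ($0.88$ for utilities, $0.61$ and $0.69$ for weights), the regret is therefore $\tilde O(\sqrt{SAHK})$.

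## 6. Lower Bounds

We now show that the Gini modulus is also necessary. Let $R^*(K)$ be the minimax expected regret for the given $g$, $S$, $A$ and $H$.

**Proposition 10.** Let $S\ge33$, $A\ge2$, $H\ge2\log_2S$ and $c_0=1/3000$. For every distortion $g$ and all integers $K,m\ge1$,
$$R^*(K)\ge\frac K{2m}\Big(c_0\,\omega\big(\sqrt{d/K}\big)-g(2^{-m})\Big).$$
Moreover, if $g$ is Gini-smooth, then $\liminf_{K\to\infty}R^*(K)/\sqrt{dK}\ge c_0\gamma_g$.

**Proof.** We use the layout of Domingues et al. (2021). Let $\ell$ be the largest power of two with $2\ell+1\le S$. The agent starts in a waiting state and leaves it at a step of its choice among the first $\lfloor H/2\rfloor$. It then descends a deterministic binary tree with $\ell$ leaves, takes an action at a leaf, receives a Bernoulli reward, and enters an absorbing state. All other rewards are zero. Each episode thus pulls one of $d'=\lfloor H/2\rfloor\ell A$ arms, and our assumptions give $d'\ge\max\{128,d/12\}$.

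Put $\varepsilon_0=c_0\sqrt{d/K}$ and
$$\omega_0=\sup\{g(v)-g(u):\ v/2\le u\le v,\ \theta(v)-\theta(u)\le\varepsilon_0\}.$$
Fix such a pair $(u,v)$ and let $u_0=2u-v\ge0$. Lemma 2(b) gives $v-u_0\le4\varepsilon_0\sqrt{v(1-v)}+2\varepsilon_0^2$. By Lemma 2(a),
$$\Delta:=\theta(v)-\theta(u_0)\le12\varepsilon_0\le\tfrac1{64}\sqrt{d'/K}.$$

Fix a learner, and first give every arm mean $u_0$. Some arm has a pull count $N$ with expectation at most $K/d'$. For $n=\lfloor16K/d'\rfloor$, Markov's inequality gives $\Pr\{N>n\}\le1/16$.

Now raise the mean of that arm to $v$. The event $\{N>n\}$ depends on that arm only through its first $n$ rewards. The two Bernoulli laws have Bhattacharyya coefficient $\cos\Delta$, so the total variation distance between their $n$-fold products is at most
$$\sqrt{1-\cos^{2n}\Delta}\le\sqrt n\,\Delta\le1/16.$$
In the new instance, therefore, $\Pr\{N>n\}\le1/8$ and $\mathbb E N\le n+K/8\le K/4$.

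Consequently, in expectation at least $K/2$ of the policies played pull this arm with probability at most $1/2$. Such a policy has value at most $g((u_0+v)/2)=g(u)$, whereas $\rho^*=g(v)$. Taking the supremum over pairs yields
$$R^*(K)\ge K\omega_0/2. \tag{9}$$

Next, take any $u\le v$ with $\theta(v)-\theta(u)\le\varepsilon_0$, and put $v_l=\max\{u,2^{-l}v\}$. Each difference $g(v_l)-g(v_{l+1})$ is at most $\omega_0$, and $g(v_m)-g(u)\le g(2^{-m})$. Thus $\omega(\varepsilon_0)\le m\omega_0+g(2^{-m})$. Together with (2) and (9), this proves the first claim.

For the second claim, let $g$ be differentiable at $v\in(0,1)$. Choosing $\theta(u)=\theta(v)-\varepsilon_0$ shows that $\liminf_K\omega_0/\varepsilon_0\ge2\sqrt{v(1-v)}\,g'(v)$. Take the supremum over $v$ and apply (9). ∎

Suppose that $g(u)=O(u^\alpha)$ for some $\alpha>0$, which holds for every Gini-smooth $g$. By (2), some $m=O(\log K)$ makes the subtracted term at most half of the first, with a constant depending on $g$. Combining this with Theorem 3 for $\delta=1/K$ gives, for all $K\ge2$,
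$$R^*(K)=\tilde\Theta\Big(K\,\omega\big(\sqrt{SAH/K}\big)\Big).$$
Some condition at zero is needed. If $g(u)=\mathbb 1\{u>0\}$, then $\omega(\varepsilon)=1$ for all $\varepsilon>0$, yet the uniformly random policy is optimal.

## 7. Summary

We determined the minimax regret of time-inhomogeneous tabular MDPs, up to logarithmic factors, for all distortions that are Hölder continuous at zero. No convexity or Lipschitz assumption is needed. Gini-weighted smoothness specifies how accurately each tail probability must be met, and rehearsal on stored transitions produces mixtures that meet all of them together.

Two questions remain. Our upper bound applies to stationary dynamics, but our lower bound uses time dependence. The results for CVaR suggest that the factor $\sqrt H$ may be removable in the stationary case, and we have not proved this. It is also open for which distortions the target can be selected in polynomial time.

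## Appendix A. Proof of Lemma 2

Both claims are trivial unless $p>q$. Put $\alpha=\theta(p)$, $\beta=\theta(q)$, $s=\sin(\alpha-\beta)$, $y=\sin(\alpha+\beta)$ and $\sigma=\sqrt{p(1-p)}=\frac12\sin2\alpha$. Then $p-q=ys$.

Since $\alpha-\beta\le\alpha+\beta\le\pi-(\alpha-\beta)$, we have $y\ge s>0$. The addition formulas give $2\sigma\le y+s\le2y$ and $y\le2\sigma+s$.

For (a), we have $ys\le ay+a^2$, so $s\le a+a^2/s$. Hence $s\le1.62a$ and $\alpha-\beta\le\pi s/2\le3a$.

For (b), we have $s\le a$, so $p-q=ys\le(2\sigma+a)a$. ∎

## Appendix B. Proof of Lemma 6

At the start of a block, let $\Gamma_i$ be the sum, over all earlier rehearsals $t$, of the probability that $\pi_t$ visits $i$ in the true MDP. Let $N_i$ be the number of real visits to $i$ so far.

A rehearsal arrives at $i$ with probability at most that of its policy visiting $i$. Applying (C2) to the ideal rehearsal gives $D_i\le2\Gamma_i+L$.

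If the algorithm reaches this block, the conditional visit probabilities of its real episodes sum to $16\Gamma_i$. Applying (C2) to the real episodes, in their own filtration, gives $N_i\ge8\Gamma_i-L$.

With probability at least $1-2de^{-L}$, both bounds hold for all triples and all blocks reached. In that case $N_i\ge4D_i-5L$ at the start of each such block.

Suppose that the $D$-th arrival at $i$ requests an outcome. Then $D>5L$, and (5) gives $N_i\ge2D-5L>D$. Fewer than $D$ outcomes have been consumed at $i$, so its queue is not empty. ∎

## Appendix C. Proof of Lemma 7

Let $\pi^*_h(a\mid y)$ be the conditional probability that the given policy takes action $a$ at step $h$ given $y_h=y$, defined arbitrarily on null events. By induction on $h$, this Markov policy induces the same law of $y_h$. Its rounded return $z$ therefore has law $\nu^*$.

For the tests $\varphi_x$ of $\nu^*$, define the deterministic functions
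$$f^x_h(y)=\mathbb E_{\pi^*}\big[\sqrt{1+\varphi_x(z)}\ \big|\ y_h=y\big],\qquad F^x_h=(f_h^x)^2-1.$$
Here the expectation is for $\pi^*$ started from $y$ at step $h$. We have $|F_h^x|\le1/4$. Squaring is $\sqrt5$-Lipschitz on the range of $f_h^x$, so $\operatorname{Var}(F^x_h)\le5\operatorname{Var}(f^x_h)$ under any law.

Apply (C1) with $\lambda=1/5$, and take a union bound over $i$, $b$, $x$ and $n_i\ge1$. With the stated probability,
$$\hat P_iF^x_{h+1}+\frac{5L}{n_i}\ \ge\ P_iF^x_{h+1}-\operatorname{Var}_{P_i}(f^x_{h+1})\ =\ (P_if^x_{h+1})^2-1. \tag{10}$$

Let $\varphi=\sum_x\lambda_x\varphi_x$ be a convex combination. We prove $V_h^\varphi\ge\sum_x\lambda_xF^x_h$ by backward induction. Equality holds at $h=H+1$. The induction hypothesis and (10) give
$$Q_h^\varphi(y,a)\ge\sum_x\lambda_x\big((P_if^x_{h+1})^2-1\big).$$
This also holds when $Q_h^\varphi(y,a)=1$, since the right side is at most $1/4$. Averaging over $a\sim\pi^*_h(\cdot\mid y)$ and applying Jensen's inequality completes the induction.

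Finally,
$$F_1^x(y_1)=\nu^*\varphi_x-\operatorname{Var}_{\nu^*}\big(\sqrt{1+\varphi_x}\big)\ge-\nu^*\varphi_x^2\ge-\varepsilon^2.$$
Hence $\nu^*$ is plausible. ∎

## Appendix D. Proof of Lemma 8

**Step 1: Approximating utilities.** For $0\le j\le J$, define the nested sets
$$\mathbb F_j=\{0\}\cup\{\pm k2^{l-j}:\ 2^j\le k\le2^{j+1},\ -J\le l\le-1\},$$
where $k$ and $l$ are integers. They satisfy $|\mathbb F_j|\le5J2^j$.

For nondecreasing $\varphi:\mathcal X\to[-1,1]$, let $\varphi^{(j)}$ be $\varphi$ rounded down to $\mathbb F_j$. Then
$$0\le\varphi-\varphi^{(j)}\le\max\{2^{-j}|\varphi|,\,2^{-J}\}\le2^{-j}. \tag{11}$$
A nondecreasing function is determined by how often it takes each value. There are therefore at most $(M+2)^{5J2^j}$ possibilities for $\varphi^{(j)}$, and each determines $\varphi^{(j-1)}$.

Write $V^{(j)}=V^{\varphi^{(j)}}$ and $V^{(-1)}=0$, and put
$$\Delta^{(j)}=V^{(j)}-V^{(j-1)},\qquad U^{(j)}=V^\varphi-V^{(j)}.$$
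Recursion (3) is monotone and nonexpansive in the supremum norm. Hence $0\le U^{(j)}\le2^{-j}$ for $j\ge0$, and $\Delta^{(j)}$ takes values in an interval of length $2^{1-j}$.

**Step 2: Concentration along a chain of profiles.** Put $\eta=1/(96(J+2))$. In the coordinatewise order, there are at most $d^{d(J+1)}$ maximal chains of profiles, each with $d(J+1)+1$ elements. Fix one of them.

For $i=(h,s,a)$, let $Y_i\ge0$ be the smallest number such that
$$\big|(\hat P_i-P_i)\Delta^{(j)}_{h+1}\big|\le\eta2^j\operatorname{Var}_{P_i}\big(\Delta^{(j)}_{h+1}\big)+\frac{Y_i}{\eta n_i} \tag{12}$$
for all profiles in the chain with $n_i\ge1$, all $b$, all $j$, and all nondecreasing $\varphi$.

Condition on the tapes of steps after $h$. This fixes all the functions $\Delta^{(j)}_{h+1}$. By Step 1, the number of inequalities (12) at level $j$ is at most $e^{7L^22^j}/(2(J+1))$. Applying (C1) with $\lambda=\eta2^j$ and a union bound gives, conditionally,
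$$\Pr\{Y_i>7L^2+z\}\le e^{-z}\qquad(z\ge0).$$
Thus the conditional mean of $e^{(Y_i-7L^2)/2}$ is at most $2$.

The variables $Y_i$ of step $h$ are conditionally independent and do not depend on tapes of earlier steps. Integrating out steps $1,\dots,H$ in that order gives
$$\mathbb E\exp\Big(\tfrac12\sum_i(Y_i-7L^2)\Big)\le2^d.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-L}$, every maximal chain satisfies
$$\sum_iY_i\le15dL^2. \tag{13}$$
The profiles of the ideal rehearsal are nondecreasing, so they lie on a maximal chain. We use the numbers $Y_i$ of such a chain.

**Step 3: One rehearsal.** Fix $t$, and freeze the planner, the counters and the numbers $Y_i$. Let $\varphi=\psi_t$ and $v=\mu_t\varphi^2$. In this step, expectations are over an independent episode of $\pi_t$ in the true MDP.

An episode visits each triple at most once, so the counters determine in advance which triples would interrupt it. Let $T$ be the first step at which such a triple is chosen, with $T=H+1$ if there is none. Put $\zeta_t=\Pr\{T\le H\}$.

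At a step $h<T$ with triple $i$, set $\xi_h=2$ if $n_i=0$, and otherwise set
$$\xi_h=\frac{5L}{n_i}+2^{-J}+\sum_{j=0}^J\big|(\hat P_i-P_i)\Delta^{(j)}_{h+1}\big|.$$
We claim that
$$\big|V^\varphi_h(y_h)-P_iV^\varphi_{h+1}\big|\le\xi_h,\qquad U^{(j)}_h(y_h)-P_iU^{(j)}_{h+1}\le\xi_h\quad(j\ge0). \tag{14}$$

For $n_i=0$, this follows from the ranges of the functions. For $n_i\ge1$, the action is greedy for $\varphi$, so
$$0\le V^\varphi_h(y_h)-\hat P_iV^\varphi_{h+1}\le5L/n_i.$$
Using the same action to bound $V_h^{(j)}(y_h)$ from below gives $U_h^{(j)}(y_h)\le\hat P_iU^{(j)}_{h+1}$. Both parts of (14) now follow from the identity
$$U^{(j)}=\sum_{l=j+1}^J\Delta^{(l)}+U^{(J)}\qquad(j\ge-1),$$
together with $U^{(-1)}=V^\varphi$ and $0\le U^{(J)}\le2^{-J}$.

Let $X=\mathbb E\sum_{h<T}\xi_h$. Telescoping the first part of (14) gives
$$V_1^\varphi(y_1)-\mu_t\varphi\le X+2\zeta_t. \tag{15}$$

Next, let $W_j=\mathbb E\sum_{h<T}\operatorname{Var}_{P_i}(U^{(j)}_{h+1})$ for $-1\le j\le J$. Telescoping squares gives
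$$\begin{aligned}W_j&\le\mathbb E\,U_T^{(j)}(y_T)^2+\mathbb E\sum_{h<T}\Big(U^{(j)}_h(y_h)^2-\big(P_iU^{(j)}_{h+1}\big)^2\Big)\\&\le4^{-j}(v+\zeta_t)+4^{-J}+2^{1-j}X.\end{aligned}$$
The terminal term is bounded by (11) and the range of $U^{(j)}$. For the sum, factor the difference of squares and apply (14). When $j\ge0$, its one-sided bound suffices because $U^{(j)}\ge0$.

Since $\Delta^{(j)}=U^{(j-1)}-U^{(j)}$,
$$\begin{aligned}\sum_{j=0}^J2^j\,\mathbb E\sum_{h<T}\operatorname{Var}_{P_i}\big(\Delta^{(j)}_{h+1}\big)&\le6\sum_{j=-1}^J2^jW_j\\&\le24(v+\zeta_t)+12\cdot2^{-J}+12(J+2)X.\end{aligned}$$
Substitute this bound and (12) into the definition of $X$. Using $n_i\le K\le2^J$ and $\eta\le1/288$, we obtain
$$X\le\frac{v+\zeta_t}{12}+\frac1{24K}+\frac X8+B_t,\qquad B_t=\mathbb E\sum_{h<T}\frac{(J+1)Y_i/\eta+7L}{\max\{1,n_i\}}.$$
Hence $X\le(v+\zeta_t)/6+1/K+2B_t$. By (15), inequality (6) holds with
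$$e_t=3\zeta_t+1/K+2B_t.$$

**Step 4: Summation.** There are at most $7dL$ interruptions. By (C2), with probability at least $1-e^{-L}$, we have $\sum_t\zeta_t\le16dL$.

Let $n_{t,i}$ be the profile used in rehearsal $t$. Consider the $D$-th arrival at $i$, with $D\ge28L$. By (5), at least $D/2-7L\ge D/4$ outcomes were consumed at $i$ before its block, so $n_{t,i}\ge D/8$. The sum of $1/\max\{1,n_{t,i}\}$ over all arrivals at $i$ is therefore at most $28L+8(1+\ln K)\le36L$.

By (C2), with probability at least $1-de^{-L}$, every triple satisfies
$$\sum_t\frac{\Pr\{\text{rehearsal $t$ arrives at $i$}\mid\text{earlier rehearsals}\}}{\max\{1,n_{t,i}\}}\le74L.$$
This bound does not involve $Y_i$, and $Y_i$ does not vary with $t$. Combining it with (13) gives
$$\sum_tB_t\le74L\Big(\frac{J+1}{\eta}\cdot15dL^2+7dL\Big)\le CdL^5.$$
The claimed bound on $\sum_te_t$ follows. ∎

## Appendix E. Proof of Lemma 9

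Fix a block and condition on the rehearsals before it. All sums and products below run over this block. For the analysis, update the weights after its last rehearsal as well, using the completed return.

The average weight starts at $1$ and is multiplied by $1-\psi_t(z_t)$ at each update. Therefore, for every $x$,
$$\sum_t\ln\big(1-\varphi_x(z_t)\big)\le\ln(M+1)+\sum_t\ln\big(1-\psi_t(z_t)\big). \tag{16}$$

The running products of
$$\frac{\sqrt{1-\psi_t(z_t)}}{\mu_t\sqrt{1-\psi_t}}\qquad\text{and of}\qquad\frac{(1-\varphi_x(z_t))^{-1}}{\mu_t(1-\varphi_x)^{-1}}\quad(x\in\mathcal X),$$
stopped at the end of the block, are $M+2$ nonnegative martingales of mean one. There are at most $K$ blocks. By Ville's inequality, with the stated probability, none of these martingales exceeds $e^L$ in any block.

For $|u|\le1/4$, we have
$$\sqrt{1-u}\le1-\frac u2-\frac{u^2}{12},\qquad\frac1{1-u}\le1+u+\frac43u^2.$$
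Taking logarithms of the martingale bounds thus gives
$$\sum_t\ln\big(1-\psi_t(z_t)\big)\le2L+\sum_t\Big(-\mu_t\psi_t-\tfrac16\mu_t\psi_t^2\Big), \tag{17}$$
$$\sum_t\ln\big(1-\varphi_x(z_t)\big)\ge-L+\tau\Big(-\bar\mu\varphi_x-\tfrac43\bar\mu\varphi_x^2\Big). \tag{18}$$

The target is plausible, so $V_1^{\psi_t}(y_1)\ge-\varepsilon^2$. By (6), each summand on the right of (17) is at most $\varepsilon^2+e_t$. Combining (16)–(18),
$$-\bar\mu\varphi_x-\tfrac43\bar\mu\varphi_x^2\le r\varepsilon^2. \tag{19}$$

We may assume $p_x>q_x$. Put $\kappa=-\bar\mu\varphi_x=a_x(p_x-q_x)$. By (4),
$$\bar\mu\varphi_x^2=a_x^2\big(\sigma_x^2+(q_x-p_x)(1-2p_x)\big)\le\frac{\varepsilon^2}{16}+\frac\kappa4.$$
Substituting into (19) gives $\frac23\kappa\le(r+\frac1{12})\varepsilon^2$. Since $r\ge1$, it follows that $\kappa\le2r\varepsilon^2$. Dividing by $a_x$ yields $p_x-q_x\le8r\varepsilon(\sigma_x+\varepsilon)$. ∎
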